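# Learning Distance Metrics for a Database Larger Than the Training Set: Minimax Rates for Retrieval-Based Image Tagging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A retrieval-based tagger learns a distance metric on a small training set and then searches a much larger database. The best metric depends on the database size, so the learner must predict how each metric behaves at a scale it has not seen. We determine how far this is possible. Suppose the database has $N$ images, the tagger uses $k$ neighbors, and the learner sees $m$ independent images, of which $n\le N$ are tagged. For fixed $k$ and fixed dimension $d\ge2$, and for $n^{k+1}\ge N^k$, the minimax excess risk over Mahalanobis metrics is

$$\left(n^{k+1}/N^k\right)^{-\min\{1/2,\;m/N\}},$$

up to a polylogarithmic factor inside the power, constants, and an arbitrarily small relative change in the exponent. The upper bound holds for every distribution, every vocabulary and a broad class of voting rules. The lower bound holds for majority voting with odd $k$ and a large vocabulary. At fixed small error, the number of tagged images needed is therefore $\Theta(N/\log N)$ without untagged images, and $\tilde\Theta(N^{k/(k+1)})$ with $N/2$ of them. For per-tag threshold voting, the $N/\log N$ upper bound persists for $k\le n^{1/3}$. Once $d\ge8\log(4N)$, even $N$ tagged images leave constant excess risk in the worst case. The results concern sample size, not running time.

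**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]; I.2.6 [Learning]

**General Terms:** Algorithms, Theory

**Keywords:** distance metric learning, nearest neighbors, inductive learning, transductive learning, learning curves

## 1. INTRODUCTION

Large collections of tagged photos make it possible to annotate a new image by retrieval: one finds its $k$ nearest neighbors and lets their tags vote. The quality of the result depends on the distance used in the search. Wu, Hoi, Zhao and He [19] learn this distance from social images by combining inductive and transductive objectives. They train on 15,000 images, search a separate database of 183,000, and name a larger database as future work.

This pipeline raises a question that a convergence theorem for the training objective cannot answer. In a small database, neighbors are far away and a metric should favor coarse features. In a large database, close matches exist and fine features become useful. The best metric at the training size can be worse, by a constant, than the best metric at the deployment size (Section 4.1). How much data is needed to choose a metric for a database of size $N$, and how much do untagged images help?

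In this paper, we answer both questions in fixed dimension, with no smoothness, density or margin assumption. We estimate the risk at size $N$ by a signed combination of the losses of distant neighbors in the small sample. The estimate is accurate for all metrics at once.

Our contributions are:

1. an estimator that covers every mix of tagged and untagged images, with a guarantee uniform over all Mahalanobis metrics (Theorem 1);
2. for per-tag threshold voting with $k\le n^{1/3}$ and $d\le(\log n)/10$, extrapolation from $n$ images to databases of order $n\log n$, with constants independent of $k$ (Theorem 2);
3. a lower bound with the same exponent as Theorem 1, for majority voting with fixed odd $k$ and $O(N\log N)$ tags (Theorem 3);
4. a proof that, for the same rule, worst-case extrapolation fails once $d\ge8\log(4N)$ (Theorem 4).

For the nearest neighbor rule in fixed dimension, untagged images thus reduce the required number of tagged ones from $N/\log N$ to about $\sqrt N$.

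Section 2 sets up the problem. Section 3 presents the method and its analysis, and Section 4 proves the lower bounds. Section 5 discusses related work, and Section 6 concludes.

## 2. RETRIEVAL-BASED TAGGING AT A TARGET DATABASE SIZE

### 2.1 Overview of the Model

An image is a pair $z=(x,t)$ of features $x\in\mathbb R^d$ and tags $t$, drawn from an unknown distribution $P$. A matrix $M\succeq0$ defines

$$d_M(x,x')=(x-x')^\top M(x-x').$$

Each image also receives an independent uniform number $\xi\in[0,1]$. Distance ties are broken by $|\xi-\xi'|$, which amounts to uniformly random tie-breaking.

A tagging rule incurs a measurable loss $\ell_M(z;z_1,\dots,z_k)\in[0,1]$ on a query $z$ with ordered neighbors $z_1,\dots,z_k$. We call the rule *admissible* if, for fixed images, this loss depends on $M$ only through the signs of at most $4^k$ affine functions of $M$.

Every rule that uses only the neighbors' tags is admissible. So is the rule of [19, Eq. (24)], evaluated by top-$t$ precision or recall. It scores a tag by its frequency divided by a constant plus its average distance. This score depends only on which neighbors carry the tag, and comparing two scores is an affine inequality in $M$.

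Let $R_N(M)$ be the expected loss on a fresh query with a fresh database of $N$ independent tagged images.

### 2.2 The Research Challenge

The learner receives $m$ independent images from $P$ and sees the tags of the first $n$. It outputs $\hat M\succeq0$, and its *regret* is

$$\mathbb E\,R_N(\hat M)-\inf_{M\succeq0}R_N(M).$$

We call the case $m=n$ *inductive*. We use *transductive* for access to additional untagged images. Throughout, $1\le n\le m$, $n\le N$ and $N\ge\max\{3,k\}$. Define

$$B=\frac{n^{k+1}}{N^k},\qquad \alpha=\min\Big\{\frac12,\frac mN\Big\},\qquad \rho=\frac{6^d\log^3N}{B}.\tag{1}$$

If $n$ random images in a database were tagged, about $B$ of them would have all $k$ neighbors tagged. The exponent $\alpha$ measures how much of the database's geometry the learner sees.

Fix $\delta\in(0,1/8]$. Unless called absolute, the positive constants $c,C$ depend only on $k$ and $\delta$. Logarithms are natural, and $\Gamma_j$ denotes a sum of $j$ independent unit exponential variables.

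## 3. METRIC LEARNING BY RISK EXTRAPOLATION

### 3.1 Overview

The risk at size $N$ and the losses observed in a small sample are different averages of one unknown bounded function. We first identify this function. We then construct weights that turn the observable averages into the desired one, and finally control the sampling error uniformly in $M$.

### 3.2 Generation of Side Information

Set

$$n_q=\delta n,\qquad m_r=(1-2\delta)\alpha N,\qquad \pi=\frac n{4N},\qquad v_0=\frac{m_r}N.$$

Take independent sets of $\mathrm{Poi}(n_q)$ *queries* and $\mathrm{Poi}(m_r)$ *references*. Flag each reference independently with probability $\pi$. Only queries and flagged references need tags.

The numbers of tags and of images required are Poisson, with means at most $n/4$ and $(1-\delta)m$. The training set therefore suffices except with probability $Ce^{-cn}$. Until the proof of Theorem 1, we assume an unlimited supply.

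Let $z_1,z_2,\dots$ be the references in order of distance from a query $z$. For $j\ge k$, define

$$T_j(z,M)=\binom{j-1}{k-1}^{-1}\sum_{i_1<\dots<i_k=j}\mathbf 1\{z_{i_1},\dots,z_{i_k}\text{ are flagged}\}\;\ell_M(z;z_{i_1},\dots,z_{i_k}),$$

with $T_j=0$ if there are fewer than $j$ references. Our side information consists of the numbers

$$\hat c_j(M)=\frac1{n_q\pi^k}\sum_{\text{queries }z}T_j(z,M).\tag{2}$$

**Lemma 1.** *For each $M$ there is $g_M:[0,\infty)\to[0,1]$ such that*

$$\mathbb E\,\hat c_j(M)=\mathbb E\,g_M(\Gamma_j)\quad(j\ge k),\qquad \big|R_N(M)-\mathbb E\,g_M(v_0\Gamma_k)\big|\le k/\sqrt N.$$

*Proof.* Fix a query. Define the *rank* of an image as the probability that an independent image precedes it in the query's order. Since ties are broken continuously, the rank of a random image is uniform on $[0,1]$.

In a Poisson sample of mean $s$, the $j$-th neighbor therefore has rank $\Gamma_j/s$, and is absent when this exceeds 1. Given that its rank is $u$, the earlier images are independent draws conditioned on rank below $u$. A random subset of $k-1$ of them, together with the $j$-th neighbor, has a law that depends on neither $j$ nor $s$.

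Let $g_M(m_ru)$ be the expected loss under this law, averaged over the query, and set it to zero for $u>1$. Flags are independent of the images, so $s=m_r$ gives the first identity. Taking $s=N$ shows that $\mathbb E g_M(v_0\Gamma_k)$ is the risk for a database of size $Z\sim\mathrm{Poi}(N)$.

Couple the databases of sizes $Z$ and $N$ so that one contains the other. Their $k$ nearest neighbors differ with probability at most $k\,\mathbb E|Z-N|/N\le k/\sqrt N$. □

### 3.3 Formulation

For complex $v$ and a parameter $L\ge0$, put

$$a_j(v)=\binom{j-1}{k-1}v^{-k}\Big(1-\frac1v\Big)^{j-k},\qquad H(v)=\Big(\frac{v_0}v\Big)^{k+5}\frac{e^{L(v-v_0)}}{v-v_0}.$$

For real $v\ge1$, the coefficients $a_j(v)$ describe subsampling the references by a factor $v$. A larger database corresponds to $v=v_0<1/2$, where these coefficients are not summable. We instead use

$$w_j=\int_{(1/2+\delta)}a_j(v)H(v),\tag{3}$$

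where $\int_{(b)}$ is the upward integral along $\operatorname{Re}v=b$, normalized as in Cauchy's integral formula. The weights are real by conjugate symmetry.

**Lemma 2.** *We have $\sum_{j\ge k}j^2|w_j|\le Ce^{(1/2+\delta-v_0)L}$. Moreover, for every measurable $g:[0,\infty)\to[0,1]$,*

$$\Big|\mathbb E\,g(v_0\Gamma_k)-\sum_{j\ge k}w_j\,\mathbb E\,g(\Gamma_j)\Big|\le Ce^{-(1-\delta)v_0L}.$$

*Proof.* On the line $\operatorname{Re}v=1/2+\delta$, the number $r=|1-1/v|$ satisfies $1-r^2=2\delta/|v|^2$. Hence

$$\sum_jj^2|a_j(v)|\le C|v|^{-k}(1-r)^{-k-2}\le C|v|^{k+4}.$$

Since $v_0\le1/2$, we also have $|H(v)|\le C|v|^{-k-6}e^{(1/2+\delta-v_0)L}$ on this line. Integration gives the first claim.

For the second, consider

$$F(v)=\frac1{(k-1)!}\int_0^\infty g(u)\,v^{-k}u^{k-1}e^{-u/v}\,du.$$

This function is analytic for $\operatorname{Re}v>0$. It satisfies $F(v_0)=\mathbb Eg(v_0\Gamma_k)$ and $|F(v)|\le(|v|/\operatorname{Re}v)^k$. For $\operatorname{Re}v>1/2$, expanding $e^{-u/v}=e^{-u}e^{(1-1/v)u}$ gives

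$$F(v)=\sum_{j\ge k}a_j(v)\,\mathbb Eg(\Gamma_j).$$

The product $FH$ is $O(|v|^{-6})$ in the strip $\delta v_0\le\operatorname{Re}v\le1/2+\delta$, and its only pole there is at $v_0$. The residue theorem yields

$$F(v_0)=\sum_jw_j\,\mathbb Eg(\Gamma_j)-\int_{(\delta v_0)}FH.$$

After the substitution $v=v_0y$, the last integral is at most

$$\delta^{-k}e^{-(1-\delta)v_0L}\int_{\operatorname{Re}y=\delta}\frac{|dy|}{|y|^5\,|y-1|}$$

in absolute value. The remaining integral depends only on $\delta$. □

The constants in Lemma 2 do not depend on $v_0$. This is what allows the ratio $N/m$ to grow.

### 3.4 Algorithm

> **Algorithm 1: Metric learning by risk extrapolation**
>
> INPUT: the training images, $N$, $k$ and $\delta$
>
> 1. Form the queries and references. If the supply runs out, set $\hat R\equiv0$ and skip to the output.
> 2. Set $L=\max\{0,\log(1/\rho)\}/(1+2\delta)$ and compute the weights (3).
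> 3. Let $\hat R(M)$ be $\sum_jw_j\hat c_j(M)$, clipped to $[0,1]$.
>
> OUTPUT: a minimizer $\hat M$ of $\hat R$ over $M\succeq0$

The sum is finite because there are finitely many references. A minimizer exists because admissibility leaves $\hat R$ with finitely many values. The minimization is not convex, and we make no claim about its cost.

### 3.5 Convergence Analysis

We first state a concentration lemma, in a form that also serves Section 3.6.

**Lemma 3.** *Let the queries and references be independent Poisson samples whose means satisfy $3n_q\le m_r$ and $n_q+m_r\le N$, with references flagged independently at a common rate. Let $T(z,M)\in[0,1]$ be determined by $M$, the query $z$, and its $j$ nearest references with their flags (all references, if there are fewer). Assume that:*

1. *the mean of $T$ over the flags is always at most $p$;*
2. *on any set of at most $5N$ images, the matrices fall into at most $e^D$ classes, where $D\ge\log N$, within which all neighbor orders and all values of $T$ are constant.*

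*Then, with $\chi=5^dj^2D^3$ and an absolute constant $C$,*

$$\mathbb E\sup_{M\succeq0}\Big|\sum_zT(z,M)-\mathbb E\sum_zT(z,M)\Big|\le C\big(\sqrt{\chi\,p\,n_q}+\chi\big).$$

The proof is in the Appendix. We can now bound the regret.

**Theorem 1.** *For every admissible rule and every distribution $P$,*

$$\mathbb E\sup_{M\succeq0}\big|\hat R(M)-R_N(M)\big|\le C\left(\frac{6^d\log^3N}{B}\right)^{(1-5\delta)\alpha}.$$

*The regret of Algorithm 1 is at most twice this bound.*

*Proof.* We may assume $\rho<1$. On $5N$ images, the neighbor orders and losses are determined by the signs of at most $N^C$ affine functions of $M$. These have at most $e^D$ sign patterns, with $D=Cd^2\log N$.

Since $n\le2\alpha N$, the conditions on $n_q$ and $m_r$ in Lemma 3 hold. Apply it to $T_j$ with $p=\pi^k$. Using $n_q\pi^k=\delta4^{-k}B$ and $5^dd^6\le C6^d$, we obtain

$$\mathbb E\sup_M|\hat c_j(M)-\mathbb E\hat c_j(M)|\le C(j\sqrt\rho+j^2\rho)\le Cj^2\sqrt\rho.$$

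Lemmas 1 and 2 now bound the total error by

$$C\sqrt\rho\,e^{(1/2+\delta-v_0)L}+Ce^{-(1-\delta)v_0L}+k/\sqrt N+Ce^{-cn}.$$

Our choice of $L$ gives $\sqrt\rho\,e^{(1/2+\delta)L}=1$. The first two terms are therefore at most

$$C\rho^{(1-\delta)(1-2\delta)\alpha/(1+2\delta)}\le C\rho^{(1-5\delta)\alpha}.$$

The last two terms are at most $C\sqrt\rho$, because $\rho\ge1/n$. The regret bound follows since $\hat M$ minimizes $\hat R$. □

### 3.6 Tagging with Many Neighbors

The constant in Theorem 1 grows with $k$. We can remove this dependence for *threshold voting*, which assigns each tag carried by at least $r$ of the $k$ neighbors, where $1\le r\le k$. Here the loss is any fixed weighted average of the per-tag error indicators. Binary $k$-nearest-neighbor classification is a special case.

**Theorem 2.** *Consider threshold voting with $m=n\ge3$, $k\le n^{1/3}$ and $d\le(\log n)/10$. There is an estimator $\hat R$ such that, for every $P$ and an absolute constant $C$,*

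$$\mathbb E\sup_{M\succeq0}\big|\hat R(M)-R_N(M)\big|\le C\sqrt{\frac N{n\log n}}.$$

*Proof.* All constants in this proof are absolute. By averaging, it suffices to treat one tag. Set $L=(\log n)/100$. We may assume $L\ge1$ and $N\le n\log n$. Use $n_q=n/8$ and $m_r=n/2$, flag every reference, and put $q=N/m_r$.

*Representation.* The tag is assigned exactly when the $r$-th image carrying it precedes the $r'$-th image lacking it, where $r'=k-r+1$. Let $c_{ij}(M)$ be the risk, on the references, of the same rule with $(i,j)$ in place of $(r,r')$. Absent images are placed at infinity.

Images with and without the tag form independent Poisson processes. Parametrize each by its own cumulative intensity. This gives a function $g_M:[0,\infty)^2\to[0,1]$ with

$$c_{ij}(M)=\mathbb E\,g_M(\Gamma_i,\Gamma'_j),$$

where the two Gamma variables are independent. As in Lemma 1, $R_N(M)$ is within $k/\sqrt N$ of $\mathbb Eg_M(\Gamma_r/q,\Gamma'_{r'}/q)$.

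*Weights.* Let $X\in\mathbb R^2$ have density $f(x)\propto|x|^{2r-2}e^{-q|x|^2}$, so that $|X|^2$ has the law of $\Gamma_r/q$. Then

$$\|\nabla f\|_1^2\le\mathbb E|\nabla\log f(X)|^2=4q\,\mathbb E\frac{(r-1-\Gamma_r)^2}{\Gamma_r}=4q.$$

Fix a real Schwartz function $K$ on $\mathbb R^2$ with integral 1 and Fourier transform supported in the unit disk. For $K_L(y)=LK(\sqrt L\,y)$, it follows that

$$\|f*K_L-f\|_1\le C\sqrt{q/L}.\tag{4}$$

Let $Z$ have the Gaussian density $\gamma(z)\propto e^{-|z|^2}$. Define $J$ by $\hat J(\omega)=\hat K(\omega/\sqrt L)e^{|\omega|^2/4}$, so that $J*\gamma=K_L$. Bounding eight derivatives of $\hat J$ on its support gives $\int(1+|y|)^4|J(y)|\,dy\le Ce^L$.

The noncentral chi-square formula says that $|x+Z|^2$ has the law of $\Gamma_{1+\mathrm{Poi}(|x|^2)}$. Set

$$w_i=\int\Pr\big\{1+\mathrm{Poi}(|X+y|^2)=i\big\}\,J(y)\,dy.$$

Then $\sum_iw_i\,\mathrm{Law}(\Gamma_i)$ is the image of $f*K_L$ under $x\mapsto|x|^2$. By (4), it is within $C\sqrt{q/L}$ of $\mathrm{Law}(\Gamma_r/q)$ in total variation. Also, $\sum_ii^s|w_i|\le Ck^se^L$ for $s=0,1,2$. Define $w'_j$ in the same way from $r'$.

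*Estimation.* Let $\hat c_{ij}$ be the total loss of the $(i,j)$ rule on the queries, divided by $n_q$. Let $\hat R$ be $\sum_{i,j}w_iw'_j\hat c_{ij}$, clipped to $[0,1]$. Since $q/L\le200$, the bias before clipping is at most $C\sqrt{q/L}+k/\sqrt N$.

The $(i,j)$ rule uses at most $i+j-1$ neighbors. With $\rho'=6^d\log^3N/n$, Lemma 3 bounds the uniform sampling error by

$$Ce^{2L}\big(k\sqrt{\rho'}+k^2\rho'\big)\le Cn^{-1/20}.$$

This term, $k/\sqrt N$, and the probability that the supply runs out are all $O(1/\sqrt{\log n})$. □

## 4. LOWER BOUNDS

In this section $k$ is odd and each image has exactly one tag. The *majority rule* outputs the tag carried by more than half of the neighbors, if there is one. Its loss is 0 when it outputs the query's tag and 1 otherwise. For $k=1$ this is the usual nearest neighbor rule.

### 4.1 A Family of Hard Distributions

We work in $\mathbb R^2$; larger dimensions follow by appending zero coordinates. There are two groups of $S$ *slots*. Slot $s$ has probability $p_s$, a parameter $\eta_s\in[0,1]$, two tags of its own, and a distinct position $\tau_s\in[0,N^{-4}]$.

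An image from slot $s$ has features $(\tau_s,Y)$ in group 1 and $(Y,\tau_s)$ in group 2, with $Y$ uniform on $[0,1]$. Independently of $Y$, it carries the slot's first tag with probability $\eta_s$ and its second tag otherwise.

Let $\varphi_i(\eta)$ be the probability of a correct answer when exactly $i$ neighbors come from the query's slot. It is nondecreasing in $i$ and is a polynomial in $\eta$ of degree at most $i+1$. Furthermore,

$$\varphi_k(\eta)=(2\eta-1)\Pr\{\mathrm{Bin}(k,\eta)>k/2\}+1-\eta$$

has degree exactly $k+1$. Let $P_b$ be the probability of group $b$, and define

$$G_b=\sum_{s\in\text{group }b}p_s\,\mathbb E\,\varphi_{\min\{k,\mathrm{Bin}(N,p_s)\}}(\eta_s),\qquad \zeta=\frac{k\sum_sp_s^2}{\min\{P_1,P_2\}}+\frac4{N^2}.$$

**Lemma 4.** *Group $b$ contributes at most $G_b$ to the accuracy $1-R_N(M)$, with equality for $M=e_be_b^\top$. If $M_{22}\ge M_{11}$, group 1 contributes at most $\zeta$. Otherwise, group 2 contributes at most $\zeta$.*

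*Proof.* The first bound follows from monotonicity of $\varphi_i$. Equality holds because, under $e_be_b^\top$, exactly the images in the query's slot are at distance zero, almost surely.

Suppose $M_{22}\ge M_{11}$ and $M_{22}>0$. Within group 1, $\sqrt{d_M/M_{22}}$ is within $N^{-4}$ of $|Y-Y'|$. Except with probability $4N^{-2}$, a query from group 1 therefore orders that group by $|Y-Y'|$. This order is independent of the slots, as is the order when $M=0$.

Each of the first $k$ images in such an order lies in slot $s$ with probability $p_s/P_1$. A correct answer needs a neighbor from the query's slot, so a union bound gives $\zeta$. The other case is symmetric. □

Thus every metric must choose a group, and the wrong choice costs at least $|G_1-G_2|-\zeta$.

For example, take $k=1$ and groups of equal mass. Spread group 1 evenly over $S_1$ slots with $\eta=1$, and group 2 evenly over $S_2$ slots with $\eta=1/2$. If $1\ll S_2\ll n\ll S_1\ll N$, then $(G_1,G_2)$ tends to $(0,1/4)$ at database size $n$ and to $(1/2,1/4)$ at size $N$. A metric that is optimal at the training size has regret $1/4-o(1)$ or more.

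### 4.2 A Function Hidden from Small Samples

**Lemma 5.** *There is a smooth function $\Psi$ on $[0,\infty)$, depending only on $k$ and $\delta$, such that $\Psi'(0)=0$ and $\Psi,\Psi'$ decay faster than every power. For $L\ge1$, the function $h(u)=\Psi(Lu)$ satisfies*

$$|\mathbb E\,h(\Gamma_j)|\le\tfrac32e^{-L/2}\quad(j\ge k),\qquad \mathbb E\,h(v\Gamma_k)\ge\tfrac12e^{-(1+\delta)Lv}\quad(v>0).$$

*Proof.* Let $\Phi(u)=\sum_{i\ge0}(-u)^i/((k)_i\,i!)$, where $(k)_i$ is the rising factorial. Termwise integration and Kummer's transformation give

$$\mathbb E\,\Phi(\lambda v\Gamma_k)=e^{-\lambda v},\qquad \mathbb E\,\Phi(\lambda\Gamma_j)={}_1F_1(j;k;-\lambda)=e^{-\lambda}\,\frac{\mathcal L^{(k-1)}_{j-k}(\lambda)}{\mathcal L^{(k-1)}_{j-k}(0)}.$$

Laguerre polynomials satisfy $|\mathcal L_i^{(a)}(\lambda)|\le e^{\lambda/2}\mathcal L_i^{(a)}(0)$ for $a,\lambda\ge0$ [11, Eq. 18.14.8]. Hence the second expectation is at most $e^{-\lambda/2}$ in absolute value.

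Let $\Psi_0(u)$ be the average of $\Phi(\lambda u)$ under a smooth probability density supported on $\lambda\in[1,1+\delta]$. For $x\in\mathbb R^{2k}$, the value $\Phi(\lambda|x|^2)$ is the average of $\cos(2\omega\cdot x)$ over the sphere $|\omega|^2=\lambda$. So $\Psi_0(|x|^2)$ is the Fourier transform of a smooth, compactly supported function, which gives the decay.

Now $\Psi(u)=\Psi_0(u)-\frac12\Psi_0(2u)$ has all the stated properties. □

### 4.3 Optimality of the Exponent

**Theorem 3.** *Let $k$ be odd, $d\ge2$ and $N\ge N_0(k,\delta)$. For the majority rule and every learner, there is a distribution with $O(N\log N)$ tags on which the regret is at least*

$$c\,\max\{B,1\}^{-(1+5\delta)\alpha}.$$

*The same bound holds for the expected absolute error of estimating $R_N(e_1e_1^\top)$.*

*Proof.* Write $B_+=\max\{B,1\}$. We hide a uniform sign $\theta$ that determines the better group. The estimation claim is proved alongside, using $0\le1-R_N(e_1e_1^\top)-G_1\le\zeta$. We also use the fact that $\mathrm{Bin}(N,p)$ and $\mathrm{Poi}(Np)$ are within $p$ in total variation [1].

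**Step 1: a bound of order $n^{-1/2}$.** Take $S=N$ and equal slot probabilities. The polynomial $\mathbb E\varphi_{\min\{k,\mathrm{Poi}(1/2)\}}$ has degree $k+1$, so its derivative is nonzero at some $\eta_0\in(0,1)$. Give group 1 the parameter $\eta_0+\theta c_0/\sqrt n$ and group 2 the parameter $\eta_0-\theta c_0/\sqrt n$.

The features do not depend on $\theta$. For small $c_0$, the two laws of the training data have divergence $O(c_0^2)$, and hence total variation distance at most $0.1$. Changing $\theta$ swaps $G_1$ and $G_2$, which differ by at least $c/\sqrt n-O(1/N)$, while $\zeta=O(1/N)$. Lemma 4 gives the lower bound $c/\sqrt n$ for both tasks.

**Step 2: random slots.** Let $L\ge1$ and $\beta\in(0,1]$ be chosen later, and take $h$ from Lemma 5. On $(0,\infty)$, define

$$\mu(da)=-\frac{h'(a)}a\,da,\qquad \nu(da)=|\mu|(da)+\frac{da}{(1+a)^4}.$$

The mass of $\nu$ is $O(L)$, because $\Psi'(0)=0$. Its first moment $\kappa$ does not depend on $L$, and its second moment is at most $C$.

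Let $\sigma$ put mass $\pm(-1)^i2^{-k-1}\binom{k+1}i$ at $i/(k+1)$, for $0\le i\le k+1$. Then $|\sigma|$ is a probability measure, and $\sigma$ annihilates polynomials of degree at most $k$. Choose the overall sign so that $\sigma(\varphi_k)>0$.

Put $m_0=\alpha N$, $W_0=(1+\delta)m_0$, $\Lambda=W_0/(2\kappa)$ and $S=\lceil\Lambda\,\nu(0,\infty)\rceil$. For each slot, independently draw $(a_s,\eta_s)$ from

$$\frac\Lambda S\big(\nu\otimes|\sigma|\pm\theta\beta\,\mu\otimes\sigma\big),$$

with the plus sign in group 1 and the minus sign in group 2. Put the remaining probability on $a_s=0$. Let $W=\sum_sa_s$ and $p_s=a_s/W$; if $W=0$, choose $P$ arbitrarily. Each group has expected weight $W_0/2$ and variance at most $Cm_0$. Also, $\mathbb E\sum_sa_s^2\le Cm_0$.

**Step 3: the gap between the groups.** Let

$$f(p,\eta)=p\,\mathbb E\,\varphi_{\min\{k,\mathrm{Poi}(Np)\}}(\eta),\qquad \tilde G_b=\sum_{s\in\text{group }b}f(a_s/W_0,\eta_s).$$

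Since $|\partial_pf|\le1+Np\Pr\{\mathrm{Poi}(Np)<k\}\le k+1$,

$$|G_b-\tilde G_b|\le\sum_sp_s^2+(k+1)\frac{|W-W_0|}{W_0}.$$

The variance of $\tilde G_b$ is at most $C/m_0$. Because $\sigma$ annihilates $\varphi_0,\dots,\varphi_{k-1}$, the means of $\tilde G_1$ and $\tilde G_2$ have the form $\bar G+\theta\varepsilon$ and $\bar G-\theta\varepsilon$. Here

$$\varepsilon=\frac{\beta\sigma(\varphi_k)}{2\kappa}\int_0^\infty-h'(a)\Pr\Big\{\Gamma_k\le\frac{Na}{W_0}\Big\}\,da=\frac{\beta\sigma(\varphi_k)}{2\kappa}\,\mathbb E\,h\Big(\frac{W_0}N\Gamma_k\Big).$$

Lemma 5 therefore gives

$$\varepsilon\ge c\,\beta\,e^{-(1+\delta)^2\alpha L}.\tag{5}$$

Fix a large constant $C_1$. If $\varepsilon\le C_1/\sqrt{m_0}$, then Step 1 already gives the lower bound $c\varepsilon$, since $n\le2m_0$.

Otherwise $m_0$ is large, because $\varepsilon\le C$. By the inequalities of Chebyshev and Markov, with probability at least $0.99$,

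$$|G_1-\bar G-\theta\varepsilon|\le\frac\varepsilon4,\quad |G_2-\bar G+\theta\varepsilon|\le\frac\varepsilon4,\quad \zeta\le\frac\varepsilon4,\quad W\ge\Big(1+\frac\delta2\Big)m_0.\tag{6}$$

On this event, choosing the wrong group costs at least $\varepsilon$. An estimate with error below $\varepsilon/2$ also determines $\theta$.

**Step 4: hiding $\theta$ when $m\le N/2$.** Take $\beta=1$. Give the learner $\mathrm{Poi}(a_s)$ images from each slot, each tagged with probability $\pi_1=\min\{1,200n/m\}$. On (6), with probability at least $0.95$, there are at least $m$ images and at least $n$ tagged ones. Given these totals, the images are independent draws from $P$, so the original training set can be simulated.

A sufficient statistic for a slot is $(j,i,y)$: its numbers of images, of tagged images, and of observed first tags. For $j\ge1$, this outcome has probability

$$\frac\Lambda S\Pr\{\mathrm{Bin}(j,\pi_1)=i\}\,\big[\nu_j\,|\sigma|(b_{iy})\pm\theta\,\mu_j\,\sigma(b_{iy})\big].$$

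Here $b_{iy}(\eta)=\binom iy\eta^y(1-\eta)^{i-y}$, and $\mu_j,\nu_j$ are the integrals of $e^{-a}a^j/j!$ against $\mu,\nu$. Outcomes with $i\le k$ do not depend on $\theta$.

Squared Hellinger distance is subadditive over slots and is at most $\sum(p-p')^2/(p+p')$. Also, $\Pr\{\mathrm{Bin}(j,\pi_1)>k\}\le(j\pi_1)^{k+1}$. The squared distance between the two laws of the data thus satisfies

$$\mathcal H^2\le4\Lambda\sum_{j>k}\frac{\mu_j^2}{\nu_j}(j\pi_1)^{k+1}.\tag{7}$$

We use three bounds on these coefficients.

- Jensen's inequality gives $\nu_j\ge\mathbb E(1+\Gamma_{j+1})^{-4}\ge(j+2)^{-4}$.
- We have $j\mu_j=\mathbb Eh(\Gamma_{j-1})-\mathbb Eh(\Gamma_j)$, so $|\mu_j|\le3e^{-L/2}$ for $j>k$.
- For each integer $r\ge1$, $\sum_jj^r|\mu_j|\le C_r\int(1+a^{r-1})|h'(a)|\,da\le C'_r$, uniformly in $L\ge1$.

Apply the second bound to $|\mu_j|^{2-2\delta}$ and the third, with $r$ large, to $|\mu_j|^{2\delta}$. This gives $\mu_j^2\le Ce^{-(1-\delta)L}j^{-k-7}$. Hence (7) yields

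$$\mathcal H^2\le Cm\pi_1^{k+1}e^{-(1-\delta)L}\le CB\alpha^{-k}e^{-(1-\delta)L}.$$

Choose $L=(1-\delta)^{-1}\log(C_2B_+\alpha^{-k})$ with $C_2$ large. The total variation distance is then at most $0.1$. Since $\alpha\log(1/\alpha)\le1$ and $(1+\delta)^2/(1-\delta)\le1+5\delta$, inequality (5) gives $\varepsilon\ge cB_+^{-(1+5\delta)\alpha}$.

**Step 5: hiding $\theta$ when $m>N/2$.** Take $L=1$. Reveal all the weights $a_s$, so that the learner can generate untagged images itself. Also give it $\mathrm{Poi}(\pi_2a_s)$ tagged images from each slot, where $\pi_2=200n/m_0$. On (6), there are at least $n$ of these with probability at least $0.95$.

The calculation of Step 4, now for outcomes $(a,i,y)$, gives

$$\mathcal H^2\le4\Lambda\beta^2\int(\pi_2a)^{k+1}|\mu|(da)\le C\beta^2B.$$

Choose $\beta=c_2B_+^{-1/2}$ with $c_2$ small. Again the total variation distance is at most $0.1$, and (5) gives $\varepsilon\ge cB_+^{-1/2}$.

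**Step 6: conclusion.** In both cases, any guess of $\theta$ fails with probability at least $0.45$. With probability at least $0.39$, it fails while (6) holds and the simulation succeeds. The average regret, or estimation error, is therefore at least $c\varepsilon$, and some distribution in the family attains this bound. Finally, $L=O(\log N)$, so there are $4S=O(N\log N)$ tags. □

### 4.4 Comparison of Inductive and Transductive Learning

**Corollary 1.** *Fix $d\ge2$ and odd $k$, and use the majority rule with an unrestricted vocabulary. Let $n^*$ be the least $n$ for which some learner has regret at most $\epsilon$ on every distribution.*

*(a) If $m=n$, then, letting first $N\to\infty$ and then $\epsilon\to0$,*

$$n^*=(1+o(1))\,\frac{N\log(1/\epsilon)}{\log N}.$$

*(b) If $m\ge N/2$, $\epsilon$ is a sufficiently small constant and $N$ is large, then*

$$cN^{k/(k+1)}\le n^*\le CN^{k/(k+1)}(\log N)^{3/(k+1)},$$

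*where the constants may also depend on $d$ and $\epsilon$. Both upper bounds hold for every admissible rule.*

*Proof.* For fixed $t>0$ and $m=n\sim tN/\log N$, we have $\alpha\sim t/\log N$ and $\log(1/\rho)\sim\log N$. Theorem 1 bounds the limiting regret by $Ce^{-(1-5\delta)t}$. Since $B\le N$, Theorem 3 gives regret at least $ce^{-(1+5\delta)t}$ for every $n\le tN/\log N$. As $\delta$ is arbitrary, (a) follows.

For (b), $\alpha=1/2$. The regret is at least a constant when $B\le1$, and at most $\epsilon$ when $B\ge C\log^3N$. □

### 4.5 The Effect of the Dimension

In the inductive case, Theorem 1 extrapolates by a factor of order $\log N$ whenever $d\le\frac12\log N$. Some restriction of this order is necessary.

**Theorem 4.** *Let $k$ be odd, $N\ge N_0(k)$ and $d\ge8\log(4N)$. For the majority rule with two tags, every learner with $n\le N$ has worst-case regret at least $c(k)>0$, even if it knows the feature distribution.*

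*Proof.* With probability $1/N$, an image is a *hub*: it lies at the origin and has tag $\theta\in\{0,1\}$. Otherwise it is uniform on the unit sphere and, independently, has tag 1 with probability $3/4$. On a non-hub query, the accuracy is $\frac14+\frac12\Pr\{\text{the vote is }1\}$.

Let $u(M)$ be the probability that such a query has a hub among its $k$ neighbors. It does not depend on $\theta$, and $u(0)\le k/N$. Two random unit vectors are within distance 1 with probability at most $e^{-d/8}$. Hence

$$u(I)\ge1-e^{-1}-Ne^{-d/8}\ge1/3.$$

Having a hub among the neighbors raises the probability of the vote $\theta$ by an amount between some $c_3(k)>0$ and 1. Comparing with $I$ when $\theta=1$ and with $0$ when $\theta=0$, the regrets of $M$ are respectively at least

$$\tfrac12\big(c_3/3-u(M)\big)-O(1/N)\qquad\text{and}\qquad\tfrac12c_3\,u(M)-O(k/N).$$

Both regrets are nonnegative, so their sum is at least $c_3^2/12-O(k/N)$ for every $M$. With probability $(1-1/N)^n\ge1/4$, no tagged training image is a hub. On this event the data have the same law for both values of $\theta$. □

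## 5. RELATED WORK

Our work is related to metric learning, to the estimation of learning performance, and to the prediction of unseen species.

### 5.1 Distance Metric Learning

Wu et al. [19] analyze stochastic optimization of a triplet and Laplacian objective. Neighbourhood components analysis [5] optimizes a smoothed leave-one-out accuracy at the training size. Verma and Branson [18] and Jain, Mason and Nowak [7] give sample complexity bounds for learned metrics. These works do not address the nearest neighbor risk at a prescribed larger database size.

### 5.2 Estimating Performance from Few Labels

Snapp and Venkatesh [15] derive asymptotic expansions of the nearest neighbor risk under smoothness assumptions. Kearns and Ron [9] and Kong and Valiant [10] show, for other model classes, that attainable accuracy can be tested or estimated with fewer labels than learning requires. Blum and Hu [2] estimate nearest neighbor accuracy with a number of labels independent of $N$. They have the full unlabeled pool and choose which points to label. In our setting the tagged images are random, and the whole pool may be much smaller than $N$.

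### 5.3 Predicting Unseen Species

The closest mathematical precedents concern new species in a future sample. Good and Toulmin [6] and Efron and Thisted [4] introduced signed extrapolation weights. Orlitsky, Suresh and Wu [12] and Valiant and Valiant [17] reached the horizon $n\log n$. Polyanskiy and Wu [13] proved the error rate $n^{-\min\{1/2,n/N\}}$ for that problem, up to logarithmic factors.

Our use of analytic continuation in Lemma 2 and of Laguerre functions in Lemma 5 is inspired by [13]. Moment matching against multiple collisions appears in Raskhodnikova et al. [14]. Our proof of Lemma 3 combines Stone's cone argument [16, 3] with Janson's coloring argument [8].

The species problem has disjoint categories with independent Poisson counts. Here the neighborhoods overlap, change with the metric, and are only partly tagged. To our knowledge, the reduction in Lemma 1, the extrapolation guarantee uniform over metrics, and the joint rate in $(n,m,N)$ are new.

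## 6. CONCLUSIONS

This paper studied how to learn a metric for a database larger than the training set. For fixed $k$ and $d$, tagged images set the base $n^{k+1}/N^k$ of the minimax rate, and the total number of images sets the exponent $\min\{1/2,m/N\}$. The gap between inductive and transductive learning is consequently polynomial in $N$.

Several questions remain. Theorem 3 uses a large vocabulary and fixed $k$, and we have no matching lower bound for two tags or for growing $k$. We give no efficient minimizer for Algorithm 1. Finally, Theorem 4 shows that guarantees for high-dimensional features, such as those in [19], require assumptions on the data.

## Appendix: Proof of Lemma 3

*Proof.* Write $F(M)=\sum_zT(z,M)$, and let $F'$ be computed from an independent copy of the data. It suffices to bound $\mathbb E\sup_M|F-F'|$.

Merge the two copies into a pool of $Z$ images, where $Z$ is Poisson with mean $2(n_q+m_r)\le2N$. Condition on the pool, including all tags and tie-breaking numbers. The *roles* of the images (copy, query or reference, and flag) are then independent. The event $Z>5N$ contributes at most $\mathbb E[Z\mathbf 1\{Z>5N\}]=O(1)$. So assume $Z\le5N$, and fix one matrix from each of the at most $e^D$ classes.

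*Localization.* Let $K=\lceil C_4(j+D)\rceil$. Let $\mathcal N(z)$ consist of the $K$ other pool images nearest to $z$, or all of them if there are fewer. Each image is a reference of a given copy with probability at least $3/8$.

For large $C_4$, a Chernoff bound and a union bound over images and classes show that, except with probability $1/N$, every neighborhood of size $K$ contains $j$ references of each copy. We may therefore compute $T(z,M)$ from the references in $\mathcal N(z)$ alone, at an expected cost of $O(1)$.

After this change, $F=\sum_zX_z$, where the sum is over the pool. Each $X_z\in[0,1]$ depends only on the roles in $\{z\}\cup\mathcal N(z)$. By symmetry, $F$ and $F'$ have the same conditional mean. This mean is at most

$$V=\frac{Z\,p\,n_q}{2(n_q+m_r)},\qquad\text{and}\qquad\mathbb EV=p\,n_q.$$

*Overlap.* Map each image to $(M^{1/2}x,\tau\xi)\in\mathbb R^{d+1}$. For small $\tau>0$, Euclidean distance reproduces every neighbor order in the pool, almost surely without ties.

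Around a pool point $o$, a $1/2$-net of the sphere gives at most $5^{d+1}$ cones of angular diameter at most $60^\circ$ that cover the space. If $y,z$ lie in one cone and $0<|y-o|<|z-o|$, then $|z-y|<|z-o|$. So at most $K$ points $z$ in each cone have $o\in\mathcal N(z)$.

Each set $\{z\}\cup\mathcal N(z)$ thus meets at most $\chi_0=(K+1)(5^{d+1}K+1)$ such sets, including itself. Greedy coloring splits the variables $X_z$ into at most $\chi_0$ families, each consisting of independent variables.

*Concentration.* Apply Hölder's inequality across the families and $e^x\le1+x+x^2$, for $|x|\le1$, within them. Conditionally on the pool,

$$\log\mathbb E\,e^{t(F-\mathbb EF)}\le\chi_0t^2V\qquad(|t|\le1/\chi_0).$$

The expected maximum of $|F-\mathbb EF|$ over the classes is therefore at most

$$\inf_{0<t\le1/\chi_0}\Big(\frac{D+1}t+\chi_0tV\Big)\le C\big(\sqrt{\chi_0DV}+\chi_0D\big).$$

The same holds for $F'$. Since $\chi_0D\le C\chi$, averaging over the pool with Jensen's inequality completes the proof. □
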